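# Chromatic Nearest Neighbor Searching with a Single Split Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chromatic $k$ nearest neighbor query asks for the most frequent color among the $k$ data points closest to a query point. Mount, Netanyahu, Silverman and Wu bounded the cost of such a query in terms of its *chromatic density* $\delta$ and a permitted relative error $\epsilon$. We give a short, self-contained proof of their theorem, with a slightly better bound. Consider $n$ points in $R^d$ under a Minkowski metric, with $d$, $k$ and the number of colors constant. After $O(n\log n)$ preprocessing and with $O(n)$ space, a query with $\max(\epsilon,\delta)>0$ is answered in $O(\log^2 n+\Delta^d)$ time, where $\Delta=\max(1,1/\max(\epsilon,\delta))$. The data structure is an unbalanced $k$-$d$ tree whose cuts pass through wide gaps between the points, and the search is one loop that halves a scale parameter. The algorithms are deterministic and run on the real RAM without rounding.

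**Key words:** Chromatic nearest neighbors, approximate searching, fair-split trees, query sensitive analysis.

## 1 Introduction.

Let $P$ be a set of $n\ge2$ points in $R^d$, each having one of $c$ colors. A *chromatic $k$ nearest neighbor query* consists of a point $q$ and an integer $1\le k\le n$. It asks for a *mode*, that is, a most frequent color, of the $k$ points of $P$ nearest to $q$. Ties may be broken arbitrarily. We treat $d$, $c$ and $k$ as constants. Distances are taken in any Minkowski metric, so that
$$\|p-q\|_\infty\le dist(p,q)\le d\,\|p-q\|_\infty .$$
Arithmetic operations, comparisons and distance evaluations take constant time.

Mount, Netanyahu, Silverman and Wu [10] proved that such a query is cheap when the colors are well separated near $q$. Their proof imports the BBD tree of Arya et al. [1] and analyzes a branch-and-bound search in it. The search maintains priority queues and lists of nested nodes, and the analysis uses separate counting arguments for large and small nodes. Later work has considered nonconstant $k$ and $c$ [8], and bounds that depend on the complexity of the class boundaries [4]. In the nonchromatic setting, Har-Peled and Kumar [6] approximate the $k$th nearest neighbor distance in $O(\log n+1/\epsilon^{d-1})$ time and linear space, with $k$ and $\epsilon$ given at query time.

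Any of these search structures could serve as a starting point for another proof, but its construction would then carry much of the difficulty. The same is true of compressed quadtrees, which also need rounding operations or extra care on the real RAM [2]. In this paper we prove the theorem of [10] from scratch, assuming only sorting and binary search.

We first recall the parameter introduced in [10]. Let $r_i$ be the distance from $q$ to its $i$th nearest neighbor, and let $B(r)$ be the set of data points at distance at most $r$ from $q$. For $S\subseteq P$, let $m_1\ge m_2\ge\cdots$ be the numbers of points of each color in $S$, padded with zeros. The *excess* of $S$ is
$$Exs(S)=k-m_2-\sum_{i>1}m_i .$$
Passing to a subset cannot increase any $m_i$, and so cannot decrease the excess. A nonnegative excess certifies an answer, by the following observation from [10].

**Lemma 1.1** *If $Exs(S)\ge0$, then a mode of $S$ is a mode of every $k$-element subset of $S$.*

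**Proof:** Such a subset has at least $k-\sum_{i>1}m_i\ge m_2$ points of that color, and at most $m_2$ points of any other color. $\square$

Define
$$r_\chi=\sup\{r\ge r_k: Exs(B(r))\ge0\},\qquad \delta=(r_\chi-r_k)/r_k .$$
The number $\delta\in[0,\infty]$ is the *chromatic density* of the query. We set $\delta=\infty$ if $r_k=0$, and otherwise $\delta=0$ if no $r$ qualifies. The value $\delta=0$ occurs only when $r_k=r_{k+1}$.

**Theorem 1.1** *For constant $d$ and $c$, the set $P$ can be preprocessed in $O(n\log n)$ time and $O(n)$ space so that a chromatic $k$ nearest neighbor query with constant $k$ and $\delta>0$ is answered exactly in $O(\log^2n+\Delta^d)$ time, where $\Delta=\max(1,1/\delta)$.*

Here is the idea. We cut a point set across the longest side of its bounding box, within the middle third of that side, and inside a gap of relative width $\Omega(1/n)$. Cutting in the middle third keeps the cells thick, which gives a packing bound. Cutting in a gap means that only a node of size $O(nr_k)$ can separate $q$ from one of its $k$ nearest neighbors. Point location therefore yields a *single* node of size $O(n^2r_k)$ containing all these neighbors. From that node we repeatedly halve the scale and discard distant nodes, and the costs of the rounds are summed directly.

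The method also handles approximation. For $\epsilon\ge0$, distinct data points $p_1,\dots,p_k$ are *$k$ approximate nearest neighbors* of $q$ if $dist(q,p_i)\le(1+\epsilon)r_i$ for every $i$. An approximate chromatic query may return a mode of any such sequence.

**Theorem 1.2** *For constant $d$ and $c$, the set $P$ can be preprocessed in $O(n\log n)$ time and $O(n)$ space so that the following holds. Given $q$, a constant $k$ and $\epsilon\ge0$ with $\max(\epsilon,\delta)>0$, an approximate chromatic $k$ nearest neighbor query is answered in $O(\log^2n+\Delta^d)$ time, where $\Delta=\max(1,1/\max(\epsilon,\delta))$. The preprocessing does not depend on $k$ or $\epsilon$, and the algorithm is not given $\delta$.*

Theorem 1.1 is the case $\epsilon=0$. The bound in [10] is $O(\log^2n+\Delta^d\log\Delta)$, and it is conjectured there that the factor $\log\Delta$ can be removed. If $\epsilon=\delta=0$, neither bound says anything; interleaving the search with a scan of $P$ limits the time to $O(n)$ in every case.

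Most of our ingredients are known. The tree is a variant of the fair-split tree of Callahan and Kosaraju [3], built by their presorting method and searched along heavy paths [11]. Obtaining a crude estimate from a gap of relative width $\Omega(1/n)$, and then refining it, follows Har-Peled and Mendel [7] and Har-Peled [5], who use separate structures for the two tasks. Pruning one scale at a time appears in [9] and [5]. Our two termination tests are adapted from [10]. The simplification comes from a cutting rule that lets one plain binary tree do both tasks. We have not found this rule elsewhere.

Section 2 constructs the tree. Section 3 gives the search, Section 4 adds the test for approximate queries, and Section 5 bounds the running time.

## 2 Preprocessing.

Each node $v$ of the tree has a point set $P_v$ and a *cell* containing it. The root has point set $P$ and cell $R^d$. Let $L$ be the longest side length of the bounding box of $P_v$, and put $size(v)=dL$. This is an upper bound on the diameter of $P_v$, and it never increases from parent to child. A node with one point is a leaf.

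To split any other node, let $x_1\le\dots\le x_m$ be the coordinates of its points along the longest side. Call a gap $(x_i,x_{i+1})$ *wide* if it meets the middle third of $[x_1,x_m]$ in an interval of length at least $L/(3n)$. There are fewer than $n$ gaps, so some gap is wide. The *cut* of $v$ is the hyperplane orthogonal to the longest side through the midpoint of such an interval. It has two properties.

**Fairness:** The cut is at distance at least $size(v)/(3d)$ from both faces of the bounding box that are parallel to it.

**Clearance:** The cut is at distance at least $size(v)/(6dn)$ from every point of $P_v$.

The cut divides the points and the cell of $v$ between two children, with the hyperplane itself assigned to the upper cell. The child with fewer points is *light* and the other is *heavy*, with ties broken arbitrarily. A *heavy path* starts at the root or at a light child and follows heavy children to a leaf.

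Each node stores its cell, its size, its number of points of each color, and an arbitrary point $rep(v)\in P_v$. Each heavy path is stored in an array. There are $2n-1$ nodes, so the space is $O(n)$.

**Lemma 2.1** *The tree can be built in $O(n\log n)$ time and $O(n)$ space.*

**Proof:** Sort $P$ once along each axis. Given the $d$ sorted lists of a node with $m$ points, we build its heavy path as follows.

Make doubly linked, cross-referenced copies of the lists. Their ends give the bounding box. Scan the list for the longest side from both ends alternately until a wide gap is found. If the smaller side of this gap has $j$ points, the scan takes $O(j)$ steps. Label these points with the new light child and delete them from all the copies, also in $O(j)$ time. Continue with the heavy child until one point remains. Each point is deleted at most once, so the whole path takes $O(m)$ time.

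One pass over the original lists now distributes them, still sorted, among the light children, and we recurse on each. A light child has at most $m/2$ points. Hence every point takes part in at most $1+\log_2n$ calls, and the working space is $O(n+n/2+\cdots)$. Two traversals of the finished tree compute the cells, counts and representatives. $\square$

The *route* of $q$ is the root-to-leaf path formed by the nodes whose cells contain $q$. It may have length $\Omega(n)$, but it can be searched quickly.

**Lemma 2.2** *Given a constant-time test that holds on an initial part of the route and fails on the rest, the place where its value changes can be found in $O(\log^2n)$ time.*

**Proof:** The cells along a heavy path are nested, so binary search finds the last one containing $q$. There the route either ends or enters a light child, where we repeat. Each light child has at most half the points of its parent. So in $O(\log^2n)$ time we obtain the route as a concatenation of $O(\log n)$ subarrays. Testing their ends and performing one more binary search takes $O(\log n)$ time. $\square$

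Call $v$ an *$s$-node* if $size(v)\le s$ and no proper ancestor of $v$ has size at most $s$. Distinct $s$-nodes have disjoint cells.

**Lemma 2.3 (Packing)** *For $s>0$, at most $(2+6dr/s)^d$ of the $s$-nodes contain a point of $B(r)$.*

**Proof:** Put $t=s/(3d)$. The cell of an $s$-node is a product of intervals. If one of these intervals is bounded, its ends come from parallel cuts at two proper ancestors. Let $u$ be the deeper of the two. The bounding box of $u$ lies on one side of the other cut, so by fairness the two cuts are at least $size(u)/(3d)>t$ apart.

Thus every side of the cell is longer than $t$, and any point of the cell lies in an axis-parallel cube of side $t$ within the closure of the cell. For each node being counted, choose such a cube at a point of $B(r)$. These cubes have disjoint interiors and lie in the cube of side $2r+2t$ centered at $q$. Comparing volumes gives the bound. $\square$

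## 3 Search Algorithm.

The search begins at one node, which is supplied by the clearance property.

**Lemma 3.1** *In $O(\log^2n)$ time we can find a number $s_0$ with $0\le s_0\le78d^2n^2r_k$ and an $s_0$-node $v_0$ that contains $B(r_k)$.*

**Proof:** Using Lemma 2.2, find the last node $w$ on the route that has at least $k$ points. Set
$$R=dist(q,rep(w))+size(w),\qquad s_0=6dnR .$$
Then find the first node $v_0$ on the route with size at most $s_0$. It is an $s_0$-node.

For the analysis, let $x$ be the last node on the route that contains $B(r_k)$. Either $x$ is a leaf, or its cut separates $q$ from a point of $B(r_k)$. In the first case $size(x)=0$, and in the second case clearance applies. In both cases
$$size(x)\le6dn\,r_k .$$

All points of $w$ are within distance $R$ of $q$, so $R\ge r_k$. Hence $size(x)\le s_0$, and $v_0$ is $x$ or an ancestor of $x$. In particular $v_0$ contains $B(r_k)$.

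Finally, $x$ has at least $k$ points, so $P_w\subseteq P_x$. Since $P_x$ has a point within distance $r_k$ of $q$, we get $R\le r_k+2\,size(x)\le13dn\,r_k$. $\square$

The algorithm keeps a scale $s$ and an unordered list of *active* nodes. The points of these nodes are also called active. The *key* of an active node $v$, and of each of its points, is $dist(q,rep(v))$.

(1) (Initialization) Set $s=s_0$, and make $v_0$ the only active node.

(2) Repeat the following round, halving $s$ between rounds.

- (a) (Refinement) While some active node has size greater than $s$, replace it by its children.
- (b) (Selection) Let $A$ consist of $k$ active points with the smallest keys, and let $\rho$ be the largest key in $A$.
- (c) (Pruning) Discard every active node whose key exceeds $\rho+2s$. Let $S$ be the set of points that remain active.
- (d) (Exact test) If $Exs(S)\ge0$, return a mode of $S$.

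After step (a), every active node is an $s$-node. The next lemma is the only other invariant we need.

**Lemma 3.2** *In every round, $|\rho-r_k|\le s$ and $B(r_k)\subseteq S\subseteq B(r_k+4s)$.*

**Proof:** By Lemma 3.1 and induction, all of $B(r_k)$ is active when the round begins. So the $k$th smallest distance from $q$ to an active point is $r_k$. After step (a), the key of each active point differs from its distance to $q$ by at most $s$. Hence the $k$th smallest key satisfies $|\rho-r_k|\le s$.

A point of $B(r_k)$ has key at most $r_k+s\le\rho+2s$, so it survives step (c). Any survivor is at distance at most $\rho+3s\le r_k+4s$ from $q$. $\square$

Since $S$ contains the $k$ nearest neighbors, Lemma 1.1 shows that an answer returned in step (d) is exact.

## 4 Approximate Nearest Neighbors

For approximate queries we add one step to each round.

- (e) (Approximate test) If $\rho+s\le(1+\epsilon)(\rho-s)$, return a mode of $A$.

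**Lemma 4.1** *If the test in step (e) succeeds, then the points of $A$, in order of distance from $q$, are $k$ approximate nearest neighbors.*

**Proof:** A data point at distance less than $\rho-s$ lies in $B(r_k)$ by Lemma 3.2. It is therefore active, and its key is less than $\rho$, so it belongs to $A$.

Let $p_i$ be the $i$th closest point of $A$. If $r_i<\rho-s$, then $A$ contains the $i$ nearest neighbors, and $dist(q,p_i)=r_i$. Otherwise
$$dist(q,p_i)\le\rho+s\le(1+\epsilon)(\rho-s)\le(1+\epsilon)r_i .\qquad\square$$

## 5 Query Sensitive Analysis.

If $r_k=0$, then $s_0=\rho=0$ and the first round returns an answer. Assume from now on that $r_k>0$.

**Lemma 5.1** *A round with $s\le r_k/(5\Delta)$ returns an answer.*

**Proof:** By the definition of $\Delta$, at least one of $\delta$ and $\epsilon$ is at least $1/\Delta$.

If $\delta\ge1/\Delta$, then $r_k+4s<r_\chi$. By Lemma 3.2 and the definition of $r_\chi$, the set $S$ is contained in some $B(r)$ of nonnegative excess. So test (d) succeeds.

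If $\epsilon\ge1/\Delta$, then Lemma 3.2 and $\Delta\ge1$ give $\rho-s\ge r_k-2s\ge3r_k/5$. Hence $\epsilon(\rho-s)\ge2s$, which is the condition of test (e). $\square$

**Lemma 5.2** *A round at scale $s$ takes $O(1+(r_k/s)^d)$ time.*

**Proof:** The first round handles a single node. In a later round, Lemma 3.2 applied to the preceding round puts all active points in $B(r_k+8s)$. By Lemma 2.3, the number $a$ of active nodes after step (a) is $O(1+(r_k/s)^d)$. Each replacement adds one node to the list, so step (a) takes $O(a)$ time.

For step (b), extract nodes in order of key, with one scan of the list for each, until they hold at least $k$ points. From the last node take only as many points as are needed. We use only the colors of $A$, and these can be read from the stored counts. This takes $O(ka+ca)$ time. The remaining steps take $O(ca)$ time. $\square$

**Proof of Theorems 1.1 and 1.2:** Lemma 2.1 gives the preprocessing bounds, and Sections 3 and 4 show that any returned answer is correct. Initialization takes $O(\log^2n)$ time.

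Since $s_0=O(n^2r_k)$, there are $O(\log n)$ rounds with $s\ge r_k$, and each takes $O(1)$ time by Lemma 5.2. In the remaining rounds the bound $O((r_k/s)^d)$ grows by a factor of $2^d$ from one round to the next. By Lemma 5.1, every round after the first has $s>r_k/(10\Delta)$. These costs therefore sum to $O(\Delta^d)$, and the query takes $O(\log^2n+\Delta^d)$ time. $\square$

## 6 Conclusions

We have derived the query sensitive bound of [10], without its factor $\log\Delta$, from a binary tree whose cuts are fair and clear of the data. As in [10], the constant factors in space and preprocessing are linear in $d$ and $c$, and those in the query time are linear in $k$ and $c$.

The term $\log^2n$ comes only from Lemma 2.2, and standard biased search removes it. Give each node of a heavy path a weight equal to the number of points in its light child, with weight 1 for the leaf. Store the path in a search tree built by repeatedly splitting at the weighted median; this takes $O(n\log n)$ time over all paths. Leaving a path of total weight $m$ at a node of weight $m'$ then costs $O(1+\log(m/m'))$, and the next path has total weight $m'$. The sum telescopes, so under the hypotheses of Theorem 1.2 the query time becomes $O(\log n+\Delta^d)$.
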